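# The computational price of a physical estimate in quantum measurement tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POVM with $L$ outcomes in dimension $d$ can be reconstructed to operational distance $\epsilon$ from $\mathcal O((d^3+d^2L)/\epsilon^2)$ probe states drawn from a 2-design. The known protocol ends with a projection onto valid POVMs whose cost is exponential in $L$. We ask how many samples are needed if the output must be a valid POVM and must be computed in polynomial time. We give a semidefinite program of polynomial size for which $\widetilde{\mathcal O}((d^3\sqrt L+d^2L)/\epsilon^2)$ samples suffice. We then show that the extra factor $\sqrt L$ is necessary, up to subpolynomial factors, under either the hypergraph planted clique conjecture or the tensor PCA conjecture. For $L=d$ the sample complexity therefore rises from $d^3$ to $d^{7/2}$. The gap is caused by positivity alone, since the unphysical least-squares estimate is both fast and sample-optimal. Finally, we prove without any assumption that the Frobenius projection used in practice has worst-case error $\Omega(\sqrt{d^3L/N})$ from $N$ samples.

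## 1 Introduction

Readout is among the noisiest operations of a quantum processor, and a model of the detector is the starting point for correcting it [2]. Quantum measurement tomography builds this model from the outcomes observed on known probe states. One usually requires the model to be *physical*, that is, a positive operator-valued measure (POVM). Otherwise it predicts negative probabilities and cannot stand in for the detector in a simulation.

A standard way to obtain a physical model is to compute a least-squares estimate and then project it. For states and channels, the projection can be carried out in polynomial time in Frobenius norm [3, 4], in diamond norm [5] and in fidelity [6]. It increases the error in the chosen distance by at most a constant factor.

Zambrano, Ramos-Calderer and Kueng [1] applied this method to measurements. With probes from a 2-design, they reach operational distance $\epsilon$ from $\mathcal O((d^3+d^2L)/\epsilon^2)$ samples, and they give a matching lower bound for non-adaptive protocols. Their guarantee requires projecting in the operational norm, which involves $2^L$ constraints. They suggest two faster substitutes: a sum of spectral norms, and a Frobenius projection computed with Dykstra's algorithm [7]. Neither is shown to keep the optimal rate. This raises the question of whether *any* processing of the same data can be fast, sample-optimal and physical at once.

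We show that the answer is no, under standard average-case assumptions, and we determine the exponent of the loss. For global 2-designs, and omitting logarithms, the picture is as follows.

| Estimator | Physical | Polynomial time | Samples $\times\,\epsilon^2$ |
|---|---|---|---|
| Least squares [1] | no | yes | $d^3+d^2L$ |
| Operational-norm projection [1] | yes | no | $d^3+d^2L$ |
| Frobenius projection (Theorem 8) | yes | yes | at least $d^3L$ |
| PPT projection (Theorem 3) | yes | yes | $d^3\sqrt L+d^2L$ |
| Any estimator, $L=d^\zeta$ with $0<\zeta<2$ (Corollary 7, conditional) | yes | yes | at least $d^{3-o(1)}\sqrt L$ |

The relative gap is largest at $L=d$, which is the ordinary readout of a qubit register. It closes, up to logarithms, at $L=d^2$. In particular, our algorithm nearly attains the rate of Ref. [1] for informationally complete measurements.

The lower bound separates proper from improper learning in the sense of Pitt and Valiant [8]. Positivity was already known to bias state estimates [9] and to make optimal error regions NP-hard to compute [10]. There are also cryptographic examples in which a parameter is hard to extract from a measurement record [11]. In our setting every outcome distribution is easy to predict, and the hard task is to find one POVM that agrees with all the predictions. We know of no earlier sample-complexity gap of this kind in tomography.

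Several of our tools are borrowed. The algorithm uses the positive partial transpose (PPT) relaxation of separability [12], analyzed with the spectral certificate from sum-of-squares algorithms for random tensors [13, 14]. The reduction uses the standard steps of turning hyperedges into Gaussians and of cloning Gaussian data [15–17]. The new difficulty is that an accurate POVM need not reveal the planted signal, because small operational error still allows a large Frobenius error. We show that positivity lets us average this error away, by combining a Pauli twirl with matrix hypercontractivity [18].

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $c,C$ for positive universal constants. For tuples of Hermitian matrices, let $\langle X,Y\rangle=\sum_j\operatorname{tr}(X_jY_j)$ and $\|X\|_F^2=\langle X,X\rangle$.

**Definition 1** (Operational distance). For a Hermitian tuple $X=(X_1,\dots,X_L)$, let
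$$\|X\|_{\rm ext}=\frac12\max_{\|u\|=1}\sum_{j}|\langle u|X_j|u\rangle| .$$
For POVMs $E$ and $F$,
$$d_{\rm op}(E,F)=\|E-F\|_{\rm ext}=\max_{J\subseteq[L]}\Big\|\sum_{j\in J}(E_j-F_j)\Big\|.$$

The experiment is that of Ref. [1]. One draws $N$ independent probes $\psi_t$ from a fixed ensemble and records the outcomes $j_t$. The ensemble is a *global* 2-design if
$$\mathbb E\big[\langle\psi|X|\psi\rangle\,|\psi\rangle\langle\psi|\big]=\frac{X+\operatorname{tr}(X)\mathbb 1}{d(d+1)}\quad\text{for all }X.\tag{1}$$
It is a *local* 2-design if $d=2^n$ and it is a tensor product of single-qubit 2-designs. In the two cases, set
$$\nu=d(d+1)|\psi\rangle\langle\psi|-d\,\mathbb 1\qquad\text{and}\qquad \nu=\bigotimes_{i=1}^n\big(6|\psi^{(i)}\rangle\langle\psi^{(i)}|-2\cdot\mathbb 1\big).$$
The least-squares estimator $\hat E_j=\frac1N\sum_{t:j_t=j}\nu_t$ is unbiased. For global 2-designs, it satisfies $\|\hat E-E\|_{\rm ext}\le\epsilon$ with probability $1-\delta$ once $N\ge Cd^2(d+L+\ln(1/\delta))/\epsilon^2$ [1].

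**Definition 2** (Physical estimator). A physical $(\epsilon,\delta)$-estimator is a randomized algorithm that maps the record $(\psi_t,j_t)_{t\le N}$ to a POVM $F$, such that $\Pr[d_{\rm op}(E,F)>\epsilon]\le\delta$ for every $L$-outcome POVM $E$.

Polynomial time means polynomial in $d$, $L$ and $N$. We assume that the ensemble can be sampled in polynomial time. As is customary, reductions may use real arithmetic and exact Gaussian samples.

Either of the following conjectures suffices for our lower bound. Each concerns randomized polynomial-time tests whose two error probabilities tend to zero, and is asserted for all fixed $r\ge3$ and $\kappa>0$.

**Hypergraph planted clique conjecture** [16, 19]. No such test distinguishes a uniformly random $r$-uniform hypergraph on $s$ vertices from one with a randomly planted clique of size $\mathcal O(s^{1/2-\kappa})$.

**Tensor PCA conjecture** [13, 20]. Let $G\in(\mathbb R^s)^{\otimes r}$ have independent standard Gaussian entries. No such test distinguishes $G$ from $\lambda\,v_1\otimes\dots\otimes v_r+G$, where the $v_i$ are uniform in $\{\pm s^{-1/2}\}^s$ and $\lambda^2=s^{r/2-\kappa}$.

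Finally, we need the hypercontractive inequality of Ben-Aroya, Regev and de Wolf [18, Theorem 1].

**Lemma 1.** *Let $g:\{\pm1\}^M\to\mathbb C^{k\times k}$ have Fourier coefficients $\hat g(S)$, and let $|A|_p=(\frac1k\operatorname{tr}|A|^p)^{1/p}$. For $1\le p\le2$,*
$$\sum_S(p-1)^{|S|}\,|\hat g(S)|_p^2\le\big(\mathbb E\,|g|_p^p\big)^{2/p}.$$

## 3 Projected least squares in polynomial time

We keep the data and the least-squares step of Ref. [1] and change only the norm used in the projection.

### 3.1 Protocol

Let $\mathbb F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and let $\Gamma$ denote the partial transpose of the second factor. Let $\Omega$ be the set of states $\omega$ with $\mathbb F\omega=\omega$ and $\omega^\Gamma\ge0$. For Hermitian $A$, put $|A)=(A\otimes\mathbb 1)\sum_i|ii\rangle$. The operator $(A\otimes A)\mathbb F=(A\otimes\mathbb 1)\mathbb F(A\otimes\mathbb 1)$ has partial transpose $|A)(A|$. Hence, for $\omega\in\Omega$,
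$$q_\omega(A):=\operatorname{tr}[\omega(A\otimes A)]=(A|\omega^\Gamma|A)\ge0.\tag{2}$$
Thus $\sqrt{q_\omega}$ is a seminorm, and we may define
$$\|X\|_{\rm ppt}=\frac12\max_{\omega\in\Omega}\sum_{j}\sqrt{q_\omega(X_j)} .$$
Taking $\omega=|u\rangle\langle u|^{\otimes2}$ shows that $\|X\|_{\rm ext}\le\|X\|_{\rm ppt}$.

The protocol has three steps.

1. *Data collection.* Record the outcomes on $N$ probes from a global or local 2-design.
2. *Least squares.* Compute $\hat E$.
3. *PPT projection.* Output a POVM $E^*$ that minimizes $\|\hat E-E^*\|_{\rm ppt}$ up to an additive error $\epsilon/3$.

The last step is a semidefinite program of polynomial size (Appendix B).

### 3.2 Error analysis for operational distance

Set $(v,w,K)=(d^2,2d^3,d^2)$ for global 2-designs and $(v,w,K)=(6^n,12^n,4^n)$ for local ones. The following bounds are proved in Appendix A.

**Lemma 2.** *For every $A\ge0$ and $\omega\in\Omega$,*
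$$\|\nu\|\le K,\qquad\big\|\mathbb E[\langle\psi|A|\psi\rangle\nu^2]\big\|\le w\,\frac{\operatorname{tr}A}{d},\qquad\mathbb E\,q_\omega(\nu)\le v .$$

**Theorem 3.** *Let $d\ge2$ and $\epsilon,\delta\in(0,1)$. The protocol is a polynomial-time physical $(\epsilon,\delta)$-estimator whenever*
$$N\ge\frac C{\epsilon^2}\Big(w\sqrt L\,\ln^{3/2}d+vL+v\ln\frac1\delta\Big).$$

This is $\widetilde{\mathcal O}((d^3\sqrt L+d^2L)/\epsilon^2)$ for global 2-designs and $\widetilde{\mathcal O}((12^n\sqrt L+6^nL)/\epsilon^2)$ for local ones. For $L\ge d^2\ln^3d$, both bounds agree with those of Ref. [1] up to a constant.

*Proof.* Let $W=\hat E-E$. Since $E$ is feasible in step 3,
$$d_{\rm op}(E,E^*)\le\|E-E^*\|_{\rm ppt}\le2\|W\|_{\rm ppt}+\epsilon/3 .$$
It therefore suffices to show that $\|W\|_{\rm ppt}\le\epsilon/3$.

We first bound the expectation. Let $\xi_t$ be independent uniform signs, let $N'$ be Poisson with mean $N$, and put
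$$S_j=\sum_{t\le N':\,j_t=j}\xi_t\nu_t .$$
The expected norm of a sum of independent centered terms does not decrease when terms are added, and $\Pr[N'\ge N]\ge1/2$. Symmetrization therefore gives $\mathbb E\|W\|_{\rm ppt}\le\frac4N\mathbb E\|S\|_{\rm ppt}$. By Poisson splitting, the $S_j$ are independent.

Define the probability vector $p_j=\frac12(\operatorname{tr}E_j/d+1/L)$ and the matrices $M_j=S_j\otimes S_j/p_j$. By Cauchy–Schwarz,
$$4\|S\|_{\rm ppt}^2\le\max_\omega\sum_j\frac{q_\omega(S_j)}{p_j}\le\max_\omega\sum_j\frac{\mathbb E\,q_\omega(S_j)}{p_j}+\Big\|\sum_j(M_j-\mathbb EM_j)\Big\|.\tag{3}$$
We have $q_\omega\ge0$, $1/p_j\le2L$ and $\sum_j\mathbb E\,q_\omega(S_j)=N\,\mathbb E\,q_\omega(\nu)$. So the first term is at most $2LNv$.

For the second term, we use the matrix Khintchine inequality $\mathbb E\|\sum_j\xi_jA_j\|\le\sqrt{2\ln(2D)}\,\|\sum_jA_j^2\|^{1/2}$ for Hermitian $D\times D$ matrices [21]. After symmetrization, it gives
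$$\mathbb E\Big\|\sum_j(M_j-\mathbb EM_j)\Big\|\le C\sqrt{\ln d}\,\Big(\sum_j\frac{\mathbb E\|S_j\|^4}{p_j^2}\Big)^{1/2}.$$
Given $N'$, the matrix $S_j$ is a sum of independent centered terms of norm at most $K$. Its matrix variance is at most $2N'wp_j$ by Lemma 2. Integrating the matrix Bernstein tail bound [21] and using $\mathbb EN'^2\le2N^2$, we get
$$\frac{\mathbb E\|S_j\|^4}{p_j^2}\le C\big(N^2w^2\ln^2d+L^2K^4\ln^4d\big)\le C'N^2w^2\ln^2d .$$
The last step uses $N\ge vL$ and $K^2\ln d\le vw$. Substituting in Eq. (3) yields
$$\mathbb E\|W\|_{\rm ppt}\le C\sqrt{\frac{vL+w\sqrt L\ln^{3/2}d}{N}} .$$

It remains to control deviations. The norm $\|X\|_{\rm ppt}$ is the supremum of the linear functionals $\frac12\sum_j\operatorname{tr}[\omega(A_j\otimes X_j)]$ over $\omega\in\Omega$ and Hermitian $A_j$ with $q_\omega(A_j)\le1$. On a single shot, such a functional has modulus at most $\sqrt{q_\omega(\nu)}$. It is thus bounded by $K$ and has second moment at most $v$. Talagrand's inequality [22] gives, with probability at least $1-\delta$,
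$$\|W\|_{\rm ppt}\le2\,\mathbb E\|W\|_{\rm ppt}+C\sqrt{\frac{v\ln(1/\delta)}N}+C\,\frac{K\ln(1/\delta)}N .$$
Since $K\le v$, the right side is at most $\epsilon/3$ for the stated $N$. ∎

## 4 Minimum sample complexity in polynomial time

We now turn any physical estimator into a test for a rank-one signal in a Gaussian tensor. First, we use the tensor to simulate an experiment on a POVM that contains the signal. An accurate estimate must then correlate with the signal. Next, we show that averaging many physical estimates gives a tuple of small Frobenius norm when the input is pure noise. This makes the correlation detectable against an independent copy of the tensor.

Throughout this section, the probes form a global 2-design, $d$ is large, and $L$ and $N$ are polynomially bounded in $d$. Let $\ell=\ln(dLN)$. Fix $\beta\in[\ell^{-2},1]$ and a physical $(\epsilon,\beta/3)$-estimator $\mathcal A$ with $\epsilon\le\beta/100$. The reader may take $\beta=1$ at first. Fix also a positive integer $m\le(L-1)/2$ and a power of two $k$ with $2\le k\le d/4$.

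### 4.1 Construction of the hard measurements

Let $\mathsf H$ be the Euclidean space of traceless Hermitian $k\times k$ matrices, and let $G$ be a standard Gaussian vector in $\mathsf H^m$. A *spike* is a pair $(b,H)$ with
$$b\in[-1,1]^m,\qquad\|b\|^2\ge\beta m,\qquad H=|u_+\rangle\langle u_+|-|u_-\rangle\langle u_-|,$$
where $u_\pm\in\mathbb C^k$ are orthonormal. The *score* of a Hermitian $m$-tuple $\Delta$ is
$$\mathrm{sc}(\Delta)=\frac1m\sum_jb_j\operatorname{tr}(H\Delta_j).$$

Put $\theta=\beta/25$ and $\eta=\epsilon/\theta\le1/4$. For an isometry $V:\mathbb C^k\to\mathbb C^d$, define the POVM
$$E_{j,\pm}=\frac1{2m}\Big[\mathbb 1-VV^\dagger+\eta\,V(\mathbb 1\pm b_jH)V^\dagger\Big],\qquad E_0=(1-\eta)VV^\dagger,\tag{4}$$
where $j\in[m]$ and any remaining elements are zero.

**Lemma 4.** *Let $B=6(N/(md^2)+\ell)$, and let $\gamma>0$ satisfy $\gamma^2\ge64\ell\eta^2B$. There is a randomized map from $Y\in\mathsf H^m$ to Hermitian $m$-tuples $\Delta$, using polynomial time and at most one call to $\mathcal A$, with the following properties.*

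1. *Always $\|\Delta_j\|\le2m$ and $\sum_j\|\Delta_j\|_1\le2mk$, and $|\mathrm{sc}(\Delta)|\le4$ for every spike.*
2. *If $Y_j=\gamma b_jH+G_j$ for a spike $(b,H)$, then $\mathbb E\,\mathrm{sc}(\Delta)\ge\beta/2$.*
3. *The function $f(y)=\mathbb E[\Delta\mid Y=y]$ commutes with permutations of $[m]$, and with conjugation of all components by a common Pauli string.*

*Proof.* *Simulating the experiment.* Draw a Haar-random isometry $V$, probes $\psi_1,\dots,\psi_N$ and uniform labels $i_1,\dots,i_N\in[m]$, all independently. Put $\phi_t=V^\dagger\psi_t$ and $h_t=1-(1-\eta)\|\phi_t\|^2$. Measuring the POVM (4) is equivalent to reporting
$$0\ \text{ with probability }1-h_t,\qquad(i_t,\pm)\ \text{ with probability }\tfrac12(h_t\pm a_t),\tag{5}$$
where $a_t=\eta\,b_{i_t}\langle\phi_t|H|\phi_t\rangle$. Only the numbers $a_t$ depend on the spike, and $|a_t|\le1/4$.

Let $A_j$ be the linear map $X\mapsto(\langle\phi_t|X|\phi_t\rangle)_{t:i_t=j}$ on $\mathsf H$. We stop and return $\Delta=0$ unless $\|\phi_t\|^2\le1/2$ for all $t$ and $\|A_j\|^2\le B$ for all $j$.

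Stopping is unlikely. The variable $\|\phi_t\|^2$ has law $\mathrm{Beta}(k,d-k)$, so it exceeds $1/2$ with probability
$$\Pr[\mathrm{Bin}(d-1,\tfrac12)\le k-1]\le e^{-(d-1)/8}.$$
Given $V$, the operator $A_j^TA_j$ is a sum of independent positive terms of norm at most one. By Eq. (1), its mean is $N/(md(d+1))$ times the identity. The matrix Chernoff bound [21] shows that some $\|A_j\|^2$ exceeds $B$ with probability at most $mk^22^{-B}\le d^{-2}$.

If we have not stopped, we draw fresh standard Gaussian vectors $g_j$ and compute
$$(z_t)_{t:i_t=j}=\frac\eta\gamma\Big[A_jY_j+(B\,\mathbb 1-A_jA_j^T)^{1/2}g_j\Big].$$
We clip $z_t$ to $[-\frac12,\frac12]$ and use it in place of $a_t$ in Eq. (5). This gives valid probabilities because $h_t\ge1/2$.

Suppose that $Y$ is as in property 2. Given $V$, the probes and the labels, the $z_t$ are *independent* Gaussians with means $a_t$ and variance $\eta^2B/\gamma^2\le1/(64\ell)$. Clipping changes each mean by at most $e^{-2\ell}$. Since Eq. (5) is affine in $a_t$, the simulated outcomes are conditionally independent, and each has the correct law up to that error. Hence $V$ and the simulated record are jointly within total variation distance $1/d$ of a true experiment on the POVM (4).

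*Reading the output.* Run $\mathcal A$ on the record to get a POVM $F$, and put $\tilde F_{j,\pm}=\frac m\eta V^\dagger F_{j,\pm}V$. If
$$\frac1m\sum_j(\tilde F_{j,+}+\tilde F_{j,-})\le(1+\theta)\mathbb 1,\tag{6}$$
return $\Delta_j=\tilde F_{j,+}-\tilde F_{j,-}$. Otherwise return zero. Because $\tilde F_{j,\pm}\ge0$, Eq. (6) gives the norm bounds in property 1, as well as $|\mathrm{sc}(\Delta)|\le2(1+\theta)$. This is the only place where positivity of the output is used.

Suppose that $d_{\rm op}(E,F)\le\epsilon$. Then Eq. (6) holds. The choice $F=E$ would give $\Delta_j=b_jH$, whose score is at least $2\beta$. Applying Definition 1 to the two states $Vu_\pm$ shows that the actual score differs from this by at most $4\epsilon/\eta=4\theta$.

The probability of stopping or of an inaccurate output is at most $\delta'=\beta/3+2/d$. Therefore, for large $d$,
$$\mathbb E\,\mathrm{sc}(\Delta)\ge(1-\delta')(2\beta-4\theta)-2\delta'(1+\theta)\ge2\beta-4\theta-4\delta'\ge\beta/2 .$$

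*Twirling.* Before running this procedure, apply a uniformly random permutation and a uniformly random Pauli conjugation to $Y$. Undo both on the output. This enforces property 3. Both operations map spikes to spikes and preserve the law of $G$, so properties 1 and 2 still hold. ∎

### 4.2 Upper bound on the averaged output

Property 1 only gives $\|\Delta\|_F^2\le4m^2k$, which is too large by a factor of order $m$. We remove this factor by averaging over noise. For $0<\rho<1$, let
$$T_\rho f(x)=\mathbb E\,f\big(\rho x+\sqrt{1-\rho^2}\,G\big).$$

**Lemma 5.** *Let $f$ be a bounded measurable function from $\mathsf H^m$ to Hermitian $k\times k$ matrices. Assume that $f(\sigma y\sigma)=\sigma f(y)\sigma$ for every Pauli string $\sigma$. Then, with $p=1+\rho^2$,*
$$\frac1k\,\mathbb E\|T_\rho f(G)\|_F^2\le\Big(\frac1k\,\mathbb E\operatorname{tr}|f(G)|^p\Big)^{2/p}.$$

Without the symmetry the statement is false, as a constant function of rank one shows.

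*Proof.* Assume first that $f$ is continuous. Use the normalized Pauli strings as coordinates on $\mathsf H^m$, and define
$$g(\xi)=f\Big(M^{-1/2}\sum_{i=1}^M\xi^{(i)}\Big),$$
where the $\xi^{(i)}$ are sign vectors in these coordinates.

Conjugation by $\sigma$ flips exactly those coordinates whose Pauli string anticommutes with $\sigma$. For a set $S$ of coordinates of $\xi$, let $P_S$ be the product of the corresponding Pauli strings. By the symmetry of $f$, the matrices $\hat g(S)$ and $P_S$ acquire the same sign under every Pauli conjugation. So $P_S^\dagger\hat g(S)$ commutes with all Pauli strings and is a scalar.

All singular values of $\hat g(S)$ are therefore equal, and $|\hat g(S)|_p=|\hat g(S)|_2$. If $\xi'$ has coordinatewise correlation $\rho^2$ with $\xi$, Lemma 1 now gives
$$\frac1k\,\mathbb E\operatorname{tr}[g(\xi)g(\xi')]=\sum_S\rho^{2|S|}|\hat g(S)|_2^2\le\big(\mathbb E|g|_p^p\big)^{2/p}.$$
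The claim follows from the central limit theorem as $M\to\infty$.

For measurable $f$, apply this to $T_{\rho'}f$, which is continuous and has the same symmetry. Use Jensen's inequality on the right side and let $\rho'\uparrow1$. ∎

### 4.3 Lower bound on the sample complexity

**Theorem 6.** *Let $\mu>0$ satisfy*
$$\mu^2m\ge C\,\frac{\ell^4}{\beta^4}\Big(\frac{N\epsilon^2}{d^2}+d+L\Big).\tag{7}$$
*There is a test, using polynomial time and polynomially many calls to $\mathcal A$, that distinguishes a standard Gaussian tensor in $\mathbb R^{m\times k/2\times k/2}$ from the same tensor plus $\mu\,b\otimes x\otimes y$. Its error probability is $\mathcal O(1/\ell)$, uniformly over unit vectors $x,y$ and over $b\in[-1,1]^m$ with $\|b\|^2\ge\beta m$.*

*Proof.* Embed each slice $A$ of the tensor isometrically in $\mathsf H$ as $\frac1{\sqrt2}\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$, and add standard Gaussian noise on the orthogonal complement. The signal becomes $(\mu/\sqrt2)\,b_jH$, where $H=\left(\begin{smallmatrix}0&xy^T\\yx^T&0\end{smallmatrix}\right)$. The pair $(b,H)$ is a spike.

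Let $R=\lceil\ell/\beta^2\rceil$. Append $R$ tuples of pure noise, and mix the $R+1$ tuples by an orthogonal matrix whose first column is constant and positive. This produces independent tuples $X^{(0)},\dots,X^{(R)}$. Without a signal, each is distributed as $G$. With a signal, each is distributed as $(\alpha b_jH+G_j)_j$, where $\alpha^2=\mu^2/(2R+2)$.

Put $\rho^2=1/\ell$ and $\gamma=\rho\alpha$. Equation (7) implies the hypothesis of Lemma 4, and also
$$\alpha m\beta/4\ge2\ell\sqrt{mk}.\tag{8}$$

For each $i\in[R]$, run the map of Lemma 4 a total of $m$ times on $\rho X^{(i)}+\sqrt{1-\rho^2}\,G'$. Each run uses a fresh standard Gaussian $G'$ and fresh internal randomness. Let $\bar\Delta^{(i)}$ be the average of these outputs, and let $\bar\Delta=\frac1R\sum_i\bar\Delta^{(i)}$. The test reports a signal if
$$\|\bar\Delta\|_F^2>\ell mk\qquad\text{or}\qquad\langle\bar\Delta,X^{(0)}\rangle>\ell\sqrt{mk}.\tag{9}$$

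*No signal.* Properties 1 and 3 give $\|f_j\|\le2m$ and $\mathbb E\|f_j(G)\|_1\le2k$ for each $j$. Hence
$$\frac1k\,\mathbb E\operatorname{tr}|f_j(G)|^{1+\rho^2}\le2(2m)^{1/\ell}\le2e .$$
Lemma 5 then gives $\mathbb E\|T_\rho f(G)\|_F^2\le4e^2mk\le30mk$.

Given $X^{(i)}$, the $m$ outputs are independent, have mean $T_\rho f(X^{(i)})$, and have squared norm at most $4m^2k$. So $\mathbb E\|\bar\Delta^{(i)}\|_F^2\le34mk$, and by convexity the same holds for $\bar\Delta$. The first event in (9) thus has probability at most $34/\ell$. When it fails, $\langle\bar\Delta,X^{(0)}\rangle$ is conditionally a centered Gaussian of variance at most $\ell mk$. The second event then has probability at most $1/\ell$.

*Signal present.* The scores $\mathrm{sc}(\bar\Delta^{(i)})$ are independent, are bounded by 4 in modulus, and have mean at least $\beta/2$. By Chebyshev's inequality, $\mathrm{sc}(\bar\Delta)\ge\beta/4$ except with probability $256/\ell$. Fix such a $\bar\Delta$.

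If the first event in (9) holds, the test is correct. Otherwise, $\langle\bar\Delta,X^{(0)}\rangle$ is Gaussian with variance at most $\ell mk$. By Eq. (8), its mean is $\alpha m\,\mathrm{sc}(\bar\Delta)\ge2\ell\sqrt{mk}$. The second event then holds except with probability $1/\ell$. ∎

For tensors of this shape, detection is conjectured to be hard when $\mu^2m\ll k\sqrt m$. Comparing with Eq. (7) gives our main lower bound. The translation from the two conjectures is carried out in Appendix C.

**Corollary 7.** *Fix $0<\zeta<2$ and $\chi>0$. Let $d$ range over powers of two, let $L=\lceil d^\zeta\rceil$, and let $\epsilon\ge d^{-\mathcal O(1)}$. Assume either*

1. *the tensor PCA conjecture, with $\epsilon\le1/100$ and $\delta\le1/3$; or*
2. *the hypergraph planted clique conjecture, with $\epsilon\le1/(600\ln L)$ and $\delta\le1/(18\ln L)$.*

*Then, for probes from any global 2-design, there is no polynomial-time physical $(\epsilon,\delta)$-estimator with*
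$$N\le\frac{d^{3-\chi}\sqrt L}{\epsilon^2}.$$

The exponent in Theorem 3 is therefore optimal throughout this range. The corollary covers every polynomial-time implementation of maximum likelihood.

It also rules out approximating the projection of Ref. [1]. A POVM within a factor $D$ of the optimum has error at most $(1+D)\|\hat E-E\|_{\rm ext}$. At $L=d$, no polynomial-time algorithm can thus guarantee $D=d^{1/4-\chi}$, under either conjecture.

## 5 Application to the Frobenius projection

The simulations in Ref. [1] use the POVM $F$ that minimizes $\|\hat E-F\|_F$. For this estimator we obtain a stronger bound that needs no conjecture.

Let $d$ and $L$ be even, let $P$ be a projector of rank $d/2$, and let $Q=\mathbb 1-P$. Split the outcomes into two halves $J_P$ and $J_Q$. Set $E_j=2P/L$ on $J_P$ and $E_j=2Q/L$ on $J_Q$. This detector measures one qubit and appends a random label.

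**Theorem 8.** *For this POVM and any global 2-design, if $d\ge8$, $L\ge C$ and $N\ge Cd^3L$, then*
$$\mathbb E\,d_{\rm op}(E,F)\ge c\sqrt{d^3L/N}.$$

At $L=d$, the three projections thus have sample complexities $d^3$ (operational), $d^{7/2}$ (PPT) and at least $d^4$ (Frobenius), in units of $\epsilon^{-2}$ and up to logarithms.

*Proof.* Let $W=\hat E-E$, $D=F-E$ and $\tau=\sqrt{d^3L/N}$. The optimality conditions read
$$F_j=\hat E_j-\Lambda+M_j,\qquad M_j\ge0,\qquad\operatorname{tr}(M_jF_j)=0,$$
with $\Lambda$ Hermitian. Since $\sum_jD_j=0$,
$$\frac2L\sum_{j\in J_Q}\operatorname{tr}(QM_j)\le\langle M,E\rangle=-\langle M,D\rangle=\langle W-D,D\rangle\le\tfrac14\|W\|_F^2 .$$
Sum the optimality conditions over $J_Q$, and write $W_Q=\sum_{j\in J_Q}W_j$. This gives
$$\frac L2\|Q\Lambda Q\|_1\le\|W_Q\|_1+\frac d2\,d_{\rm op}(E,F)+\frac L8\|W\|_F^2 .$$
For $j\in J_P$ we have $QE_jQ=0$, and hence $QW_jQ\le QF_jQ+Q\Lambda Q$. Moreover, $\sum_{j\in J_P}\operatorname{tr}(QF_j)\le\frac d2\,d_{\rm op}(E,F)$. Taking traces of positive parts, we find
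$$\sum_{j\in J_P}\operatorname{tr}(QW_jQ)_+\le d\cdot d_{\rm op}(E,F)+\|W_Q\|_1+\frac L8\|W\|_F^2 .\tag{10}$$
Because $\|\nu\|_F^2\le2d^4$, the last two terms have expectations at most $d\tau\sqrt{2/L}$ and $d\tau^2/4$.

To bound the left side, fix $j\in J_P$. Then $Z=QW_jQ$ is the average of the independent centered matrices $Z_t=\mathbf 1\{j_t=j\}\,Q\nu_tQ$.

By Eq. (1), $x=\langle\psi|Q|\psi\rangle$ has mean $1/2$ and variance $1/(4d+4)$. It therefore lies in $[\frac14,\frac34]$ with probability at least $1/2$. On that event, $\|Q\nu Q\|\ge d^2/8$ and outcome $j$ has probability at least $1/(2L)$. Thus
$$\mathbb E\operatorname{tr}Z^2\ge\frac{d}{256}\Big(\frac\tau L\Big)^2 .$$

Lemma 2 gives $\|Z_t\|\le d^2$ and $\|\mathbb EZ_t^2\|\le2d^3/L$. Expanding the fourth power and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$, we get
$$\mathbb E\operatorname{tr}Z^4\le\frac{\mathbb E\operatorname{tr}Z_1^4}{N^3}+\frac{3\operatorname{tr}[(\mathbb EZ_1^2)^2]}{N^2}\le14\,d\Big(\frac\tau L\Big)^4 .$$
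By Hölder's inequality,
$$\mathbb E\|Z\|_1\ge\frac{(\mathbb E\operatorname{tr}Z^2)^{3/2}}{(\mathbb E\operatorname{tr}Z^4)^{1/2}}\ge\frac{c\,d\tau}L .$$
Since $Z$ is centered, $\mathbb E\operatorname{tr}Z_+=\frac12\mathbb E\|Z\|_1$. Equation (10) now gives
$$\mathbb E\,d_{\rm op}(E,F)\ge\tau\big(c'-\sqrt{2/L}-\tau/4\big),$$
which proves the theorem when $C$ is large enough. ∎

The same moment bound applies to the negative part of $Z$. It shows that
$$\mathbb E\min_{F'}\sum_j\|\hat E_j-F'_j\|\ge c\tau,$$
where the minimum is over POVMs. So the sum of spectral norms, the other substitute suggested in Ref. [1], cannot certify a rate better than $d^3L/\epsilon^2$.

## 6 Synopsis

With probes from a global 2-design, a physical estimate of an $L$-outcome measurement can be computed in polynomial time from $\widetilde{\mathcal O}((d^3\sqrt L+d^2L)/\epsilon^2)$ samples. This guarantee is unconditional, as is its polynomial improvement over the Frobenius projection. For $L=d^\zeta$ with $0<\zeta<2$, any better exponent would refute both the tensor PCA and the hypergraph planted clique conjectures. In that range, an application that needs only outcome probabilities saves samples by using the unprojected estimate.

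The lower bound concerns the processing of global 2-design data. It does not cover product, adaptive or entangled probes, and it remains open whether a different experiment avoids the gap. The PPT projection also involves matrices of size $d^2\times d^2$, so it is more expensive than Dykstra's algorithm. A lighter method with the same rate would be useful in practice.

## Appendix A: Proof of Lemma 2

### A.1 Global 2-designs

The eigenvalues of $\nu$ are $d^2$ and $-d$, and $\nu^2=d^2(d^2-1)|\psi\rangle\langle\psi|+d^2\mathbb 1$. Equation (1) gives
$$\mathbb E[\langle\psi|A|\psi\rangle\nu^2]=d(d-1)A+d^2\operatorname{tr}(A)\mathbb 1,\qquad\mathbb E[\nu\otimes\nu]=d(d+1)\mathbb F-d\,\mathbb 1 .$$
The first operator has norm at most $2d^2\operatorname{tr}A$. The second equals $d^2$ on the symmetric subspace.

### A.2 Local 2-designs

Each tensor factor of $\nu$ has norm 4. On one qubit, the first map above is $A\mapsto2A+4\operatorname{tr}(A)\mathbb 1$. Its $n$-th tensor power is a positive combination of partial traces with total weight $6^n$. Every partial trace of $A\ge0$ has norm at most $\operatorname{tr}A$, which gives $w=12^n$.

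On one qubit, $\mathbb E[\nu\otimes\nu]=\mathbb 1+3\sum_{\sigma\ne\mathbb 1}\sigma\otimes\sigma$. Let $|\sigma|$ denote the weight of a Pauli string. Using Eq. (2) and $\sum_\sigma\sigma\otimes\sigma=d\,\mathbb F$, we obtain
$$\mathbb E\,q_\omega(\nu)=\sum_\sigma3^{|\sigma|}q_\omega(\sigma)\le3^n\sum_\sigma q_\omega(\sigma)=3^nd=6^n .$$

## Appendix B: Semidefinite form of the PPT projection

Let $\mathbf X$ be the $d^2\times L$ matrix with columns $|X_j)$. The identity $2\sqrt q=\inf_{y>0}(y+q/y)$ and the minimax theorem give
$$4\|X\|_{\rm ppt}=\inf_{y>0}\Big[\sum_jy_j+\max_{\omega\in\Omega}\operatorname{tr}\big(\omega^\Gamma\,\mathbf X\operatorname{diag}(y)^{-1}\mathbf X^\dagger\big)\Big].$$
Let $\Pi=(\mathbb 1+\mathbb F)/2$. The state $\Pi/\operatorname{tr}\Pi$ has a positive definite partial transpose, so strong duality holds for the inner maximum. For Hermitian $J_0$, it reads
$$\max_{\omega\in\Omega}\operatorname{tr}(\omega^\Gamma J_0)=\min\{t:\ J\ge J_0,\ \Pi J^\Gamma\Pi\le t\Pi\}.$$
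Taking a Schur complement,
$$4\|X\|_{\rm ppt}=\inf\Big\{t+\sum_jy_j:\ \begin{pmatrix}J&\mathbf X\\\mathbf X^\dagger&\operatorname{diag}(y)\end{pmatrix}\ge0,\ \ \Pi J^\Gamma\Pi\le t\Pi\Big\}.$$
Substituting $X=\hat E-E^*$ and adding the POVM constraints gives a semidefinite program with blocks of size at most $d^2+L$.

The set of POVMs is bounded, and within its affine hull it contains a Frobenius ball of radius $1/L$ around $(\mathbb 1/L)_j$. The ellipsoid method therefore finds a feasible point within $\epsilon/3$ of the optimum in polynomial time.

## Appendix C: Proof of Corollary 7

Suppose that such an estimator exists, and let $\chi'=\min\{\chi,\zeta/2,1-\zeta/2\}$. Then
$$N\epsilon^2/d^2+d+L=\mathcal O(d^{1+\zeta/2-\chi'}).$$
Choose positive integers $r_1,r_2$ with $\zeta-\chi'/2\le r_1/r_2<\zeta$, and let $r=r_1+2r_2$.

Given a tensor in $(\mathbb R^s)^{\otimes r}$, group its indices to obtain a tensor of shape $s^{r_1}\times s^{r_2}\times s^{r_2}$. Let $m=s^{r_1}$, let $k$ be the least power of two with $k/2\ge s^{r_2}$, and let $d=4k$. Pad the last two modes to size $k/2$ with Gaussian noise.

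For large $s$, we have $m\le(L-1)/2$ and $s^{r/2}=\Omega(d^{1+\zeta/2-\chi'/4})$. So Eq. (7) holds as soon as
$$\mu^2m\ge s^{r/2-\chi'/2}.\tag{11}$$

### C.1 Tensor PCA

The regrouped signal is $\mu\,b\otimes x\otimes y$ with $b\in\{\pm1\}^m$ and $\mu^2m=\lambda^2$. Theorem 6 with $\beta=1$ then contradicts the conjecture for $\kappa=\chi'/2$.

### C.2 Hypergraph planted clique

Take $rs$ vertices and clique size $rh$, where $h=\lceil s^{1/2-\kappa}\rceil$ and $0<\kappa<\chi'/(2r)$. Split the vertices into $r$ equal parts, and keep only the hyperedges with one vertex in each part. With probability $1-o(1)$, the clique meets each part in a set $C_i$ of size $(1+o(1))h$.

We convert the entries to Gaussians as in Refs. [15–17]. Let $\varphi_a$ be the density of $\mathcal N(a,1)$, and set $a=1/\ln s$. Replace each present hyperedge by a sample from $\varphi_a$. Replace each absent one by a sample from the density proportional to $(2\varphi_0-\varphi_a)_+$, obtained by rejection sampling from $\varphi_0$.

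The negative part of $2\varphi_0-\varphi_a$ has mass $e^{-\Omega(\ln^2s)}$. A fair bit is thus mapped to $\mathcal N(0,1)$ up to this error in total variation. Up to total variation $o(1)$, the result is a standard Gaussian tensor, plus $a\,\mathbf 1_{C_1}\otimes\dots\otimes\mathbf 1_{C_r}$ in the planted case. The squared norm of this signal is $(1+o(1))\lambda^2$, where $\lambda^2=a^2h^r$.

Regroup the indices and apply a Haar-random rotation to the first mode. This preserves the noise. The first factor of the signal becomes a uniformly random unit vector, whose squared entries are all at most $4\ln m/m$ with probability $1-o(1)$.

Set $\mu^2=5\lambda^2\ln m/m$. The signal then has the form $\mu\,b\otimes x\otimes y$ with $\|b\|_\infty\le1$ and $\|b\|^2\ge m/(6\ln L)$. Since $\lambda^2\ge s^{r/2-r\kappa}/\ln^2s$, Eq. (11) holds for large $s$. Theorem 6 with $\beta=1/(6\ln L)$ detects the clique with error probability $o(1)$, contradicting the conjecture. ∎
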